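# The Price of Omitting Joins: Path-width versus Tree-width in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact algorithm of Korhonen and Parviainen for learning Bayesian networks of bounded tree-width becomes faster when its join step is omitted, but it then searches only networks of bounded path-width. We ask how much score this sacrifices, and whether a larger width can make up for it. For networks of tree-width $w$ and in-degree $d\ge2$, the fraction of the score that path-width $p\le 2^w$ can guarantee is $(\log p/w)^{d-1}$, up to a polylogarithmic factor in the base. For fixed $d$, a constant fraction therefore requires path-width exponential in $w$, and this is also enough. The loss already occurs for likelihood scores on binary variables when the true network has tree-width at most $w$.

## 1 INTRODUCTION

### 1.1 Scores and widths

In score-based structure learning, each node $v$ has a local score $f_v(S)$ for each candidate parent set $S$. A directed acyclic graph (DAG) $A$ with parent sets $A_v$ receives the score

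$$f(A)=\sum_v f_v(A_v).$$

We normalise $f_v(\emptyset)=0$, so that $f(A)$ is the gain over the empty network. The main example is the mutual information $f_v(S)=I(X_v;X_S)$ under a given distribution. We call these the *likelihood scores*, since $f(A)$ is then the gain in log-likelihood per observation.

The *moralised graph* of $A$ is the union of the cliques on the families $A_v\cup\{v\}$. The tree-width and the path-width of $A$ are those of this graph. Bounding either parameter makes inference tractable. With path-width $p$, a single sweep with one table over $p+1$ variables suffices.

### 1.2 Learning without joins

Korhonen and Parviainen (2013) find an optimal $n$-node DAG of tree-width at most $w$ in time $3^nn^{w+O(1)}$. The base 3 comes from the join nodes of the tree-decomposition. Their Remark 14 notes that without joins the base drops to 2 and the algorithm optimises over bounded path-width. This leads to a question about the two model classes themselves.

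> *How much of the score of a network of tree-width $w$ can be retained without joins, if we may use path-width $p$ in exchange?*

Two earlier results bear on the question. Karger and Srebro (2001) show that a fraction $1/(w+1)!$ of any non-negative weight on the cliques of a graph of tree-width $w$ can be kept in a *windmill farm*, a special graph of path-width at most $w$. Liang and Srebro (2005) study the limits of windmill farms. Their results do not restrict other graphs of small path-width.

The closest work is that of Dvořák and Sereni (2020). They delete a random set containing each vertex with probability at most $1/a$, and show that for fixed $w$ the tree-depth achievable for the remainder is $\Theta(a^w)$. This concerns small losses at fixed width. Moreover, a lower bound for deleting vertices does not constrain a learner, which can keep every node and give up individual parent sets. We know of no earlier bounds that determine the trade-off between $w$ and $p$.

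### 1.3 The loss in the worst case

Our main result is that joins can carry almost all of the score. Throughout, $\log$ is the binary logarithm, $c$ and $C$ are absolute positive constants, and

$$x=\frac{w}{\log p}.$$

**Theorem 1.** *Let $2\le d\le w$ and $2\le p\le 2^w$. There is a Bayesian network on binary variables whose DAG $A$ has tree-width at most $w$ and in-degree at most $d$, with the following property. Under the likelihood scores of its distribution, $f(A)>0$, and every DAG $B$ of path-width at most $p$ satisfies*

$$f(B)\le\left(\frac{C\log^5(2x)}{x}\right)^{d-1}f(A).$$

The DAG $B$ need not be a subgraph of $A$, and its in-degree may exceed $d$. The proof is in Section 5.

### 1.4 What can always be kept

The dependence on $x$ in Theorem 1 is nearly optimal, even for arbitrary scores.

**Theorem 2.** *Let $2\le d\le w$ and $d\le p\le 2^w$. For any local scores and any DAG $A$ of tree-width at most $w$ and in-degree at most $d$, one can empty some parent sets of $A$ to obtain a DAG $B$ of path-width at most $p$ with*

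$$f(B)\ge\left(\frac{c\log(2p/d)}{w}\right)^{d-1}f(A).$$

The proof is in Section 4. The base is $\Omega(1/x)$ when $p\ge d^2$. When $p<d^2$ we have $\log p=O(\log 2x)$, so the base is $\Omega(1/(x\log 2x))$. The bases in the two theorems thus always agree up to a factor polylogarithmic in $2x$. We do not close this remaining gap.

For fixed $d$, it follows that a constant fraction of the score can be guaranteed if and only if $p=2^{\Omega(w)}$. Over the whole range $d\le p\le 2^{w^{o(1)}}$, the worst-case fraction stays at $w^{-(d-1)+o(1)}$. With no separate bound on the in-degree and with $p=w$, the join-free algorithm retains a fraction $w^{-(1+o(1))w}$ in the worst case.

The proofs also give a statement about graphs.

**Corollary 3.** *Let $w\ge2$ and $2\le p\le2^w$. Every graph of tree-width at most $w$ with non-negative edge weights has a subgraph of path-width at most $p$ that carries an $\Omega(1/x)$ fraction of the weight. For some such graphs, the best possible fraction is $O(\log^5(2x)/x)$.*

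## 2 PRELIMINARIES

### 2.1 Tree-width and path-width

A graph is *$w$-ordered* if its vertices are linearly ordered so that the earlier neighbours of each vertex form a clique of size at most $w$. It is standard that a graph has tree-width at most $w$ if and only if it is a spanning subgraph of a $w$-ordered graph.

A *path-decomposition* is a sequence of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a non-empty interval. Its width is the largest bag size minus one. The *path-width* $\operatorname{pw}(G)$ is the least width of such a decomposition. We use a classical observation; compare Ellis et al. (1994).

**Lemma 4.** *If $G$ is connected and $u$ is a vertex of $G$, then at most two components of $G-u$ have path-width $\operatorname{pw}(G)$.*

*Proof.* Suppose that there are three, and take an optimal decomposition of $G$. Each of the three components contains an entire bag of maximum size. Name them $K_1,K_2,K_3$ in the order of these bags. The connected set $K_1\cup\{u\}\cup K_3$ meets the first and third bags but misses the second, which is impossible. □

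### 2.2 Rooted forests

We reserve the word "parent" for DAGs and speak of the *predecessor* of a vertex in a rooted forest. A *root path* starts at a root, and the *depth* of a vertex is the number of vertices on the root path ending at it. A *chain* is a subset of a root path.

Listing the root paths in depth-first order gives a sequence of bags in which every vertex occupies an interval. Hence, if every edge of a graph is a chain in a forest of depth at most $p$, then the graph has path-width less than $p$.

### 2.3 Processes and strategies

A *run* is a finite sequence of events, each being the *birth* of a new vertex or the *death* of a live vertex. Its *output* consists of the vertices that are live at the end, listed in order of birth. A *process* is a probability distribution on finitely many runs, all with the same output size. Its *width* is the largest number of vertices that can be live at once.

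A *strategy of depth $D$* builds a rooted forest during the run. At each birth, it either makes the new vertex a root or chooses its predecessor among the vertices born earlier, live or dead. The choice is a function of the events so far, and no vertex may have depth greater than $D$. The strategy *wins* if the output is a chain.

The vertices born in a contiguous stretch of a run induce a subforest, whose components we call the *trees* of the stretch. We will use two facts about them.

1. Birth times increase along a root path. Hence a root path meets the stretch in a subpath, and so meets at most one of its trees.
2. Suppose that the stretch is a run of a process $P$, drawn independently of the past. Then, given the past, the subforest is built by a strategy of depth $D$ for $P$.

## 3 UNFOLDING PROCESSES

We first turn a process that is hard to win into a graph, and then into a network. Unfolding an on-line game into a graph is a known device; see Krawczyk and Walczak (2017).

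**Lemma 5.** *Let $P$ be a process of width at most $w$ with $d$ outputs, on which every strategy of depth $p+1$ wins with probability at most $\varepsilon>0$. Then there are a $w$-ordered graph $G^*$ and a finite family of $d$-cliques $Q_R$ of $G^*$, with weights $\pi_R\ge0$ summing to 1, such that every graph $H$ of path-width at most $p$ satisfies*

$$\sum_{R:\ Q_R\text{ is a clique of }H}\pi_R\le2\varepsilon.$$

*Proof.* Let $n_0$ bound the number of births in a run, and fix an integer $M\ge 2n_0/\varepsilon$. Independently of the run, draw $n_0$ independent uniform tags from $\{1,\dots,M\}$, and attach the $i$th tag to the $i$th birth.

The vertices of $G^*$ are the prefixes of tagged runs that end in a birth. We identify such a prefix with the vertex born at its end, and make it adjacent to the other vertices live at that moment. Ordering the prefixes by length shows that $G^*$ is $w$-ordered. For a tagged run $R$, let $Q_R$ be its output and $\pi_R$ its probability.

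Given $H$, call $R$ *accepted* if $Q_R$ is a clique of $H$. Let $G$ be the spanning subgraph of $G^*$ formed by the accepted cliques. Then $\operatorname{pw}(G)\le p$, and each edge of $G$ joins a vertex to one of its prefixes. Let $K(v)$ be the component containing $v$ in the subgraph of $G$ induced by $v$ and its extensions. Define the predecessor of $v$ to be the longest proper prefix $u$ with $v\in K(u)$, if one exists.

Every proper prefix $u$ with $v\in K(u)$ is an ancestor of $v$. Indeed, if the predecessor $u'$ of $v$ is not $u$, then $K(u')$ is connected, consists of extensions of $u$, and contains $v$. Thus $u'\in K(u)$, and induction applies. In particular, every accepted $Q_R$ is a chain.

Consider a component of $K(u)-u$, and let $v'$ be a shortest vertex in it. By connectivity, $v'$ is a prefix of all vertices in the component, so the component equals $K(v')$. If it contains a vertex $v$ with predecessor $u$, then $v=v'$ by the maximality of $u$. Hence the sets $K(v)$, for vertices $v$ with predecessor $u$, are distinct components of $K(u)-u$.

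Call $v$ *heavy* if it has a predecessor $u$ with $\operatorname{pw}(K(v))=\operatorname{pw}(K(u))$. By Lemma 4, each $u$ is the predecessor of at most two heavy vertices. A random tagged run that passes through $u$ passes through a given proper extension of $u$ with probability at most $1/M$. It therefore contains a heavy vertex with probability at most $2n_0/M\le\varepsilon$.

Now make every heavy vertex a root. The value $\operatorname{pw}(K(v))$ strictly decreases along each remaining root path, so the depth is at most $p+1$. For each fixed sequence of tags, this forest defines a strategy for $P$. The strategy wins on every accepted run without heavy vertices. Hence the probability of acceptance is at most $2\varepsilon$. □

To pass to likelihood scores, we adapt the weakly biased parities of Srebro (2001).

**Lemma 6.** *Under the assumptions of Lemma 5, there is a Bayesian network on binary variables whose DAG $A$ has tree-width at most $w$ and in-degree $d$, and whose likelihood scores satisfy $f(A)>0$ and $f(B)\le3\varepsilon f(A)$ for every DAG $B$ of path-width at most $p$.*

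*Proof.* The vertices of $G^*$ become independent uniform $\pm1$ variables without parents. For each $R$, add a node $z_R$ with parent set $Q_R$, and put $F_R=Q_R\cup\{z_R\}$. Placing the new nodes last in the order shows that this DAG $A$ has tree-width at most $w$, because $d\le w$.

Let $\chi_R$ be the product of the variables in $F_R$. For small $\theta>0$, give $z_R$ the conditional distribution $(1+\theta\sqrt{\pi_R}\,\chi_R)/2$. Relative to the uniform distribution, the marginal density on a node set $S$ is $1+g$, where $g$ has mean zero and

$$g=\theta\sum_{R:\,F_R\subseteq S}\sqrt{\pi_R}\,\chi_R+O(\theta^2).$$

The implied constants here may depend on the graph. The functions $\chi_R$ are orthonormal. Expanding $(1+g)\ln(1+g)$ shows that the relative entropy of this marginal with respect to the uniform distribution is $\frac{\theta^2}{2}\sum_{F_R\subseteq S}\pi_R+O(\theta^3)$. Consequently,

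$$I(X_v;X_S)=\frac{\theta^2}{2}\sum_{R:\ v\in F_R\subseteq S\cup\{v\}}\pi_R+O(\theta^3).$$

In the score of a DAG $B$, each $R$ is counted by at most one node, since two such nodes would be parents of each other. If $R$ is counted, then $Q_R$ is a clique of the moralised graph. Lemma 5 gives $f(B)\le\varepsilon\theta^2+O(\theta^3)$, whereas $f(A)=\theta^2/2+O(\theta^3)$. A sufficiently small $\theta$ proves the claim. □

## 4 PRUNING BY RANDOM COLOURING

We take Theorem 2 first, as its proof shows where the quantity $w/\log p$ comes from.

**Lemma 7.** *Let $G$ be $w$-ordered, let $1\le d\le p$, and put*

$$g=\lfloor p/d\rfloor,\qquad k=1+\left\lceil\frac{w}{1+\ln g}\right\rceil.$$

*There is a random rooted forest on the vertices of $G$ such that each non-empty clique $Q$ of size at most $d$ lies on a root path with at most $p$ vertices with probability at least $4^{-d}k^{-(d-1)}$.*

*Proof.* Colour the vertices independently and uniformly with $k$ colours. Let the predecessor of $v$ be its latest earlier neighbour of the same colour, if there is one. Any other earlier neighbour of that colour is an earlier neighbour of the predecessor. By induction, all such neighbours are ancestors of $v$, so monochromatic cliques are chains.

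The clique $Q$ is monochromatic with probability at least $k^{-(d-1)}$. Condition on this event and on the colour of $Q$, and walk towards the root from the latest vertex of $Q$. Call the step from a vertex $u$ *successful* if $u$ is a root or its predecessor is in $Q$. The walk ends with its $|Q|$th successful step, and the number of steps is the number of vertices on the root path.

The walk up to $u$ reveals nothing about the colours of vertices outside $Q$ that are earlier than $u$. Given the walk so far, the next step therefore succeeds with probability at least

$$(1-1/k)^w\ge e^{-w/(k-1)}\ge\frac1{eg}.$$

The wait for each success is thus at most $g$ steps with conditional probability at least $1-e^{-1/e}>1/4$. With probability at least $4^{-d}$, the whole walk takes at most $dg\le p$ steps. □

*Proof of Theorem 2.* First empty every parent set with negative local score. Apply Lemma 7 to a $w$-ordered supergraph of the moralised graph. Independently, mark each node with probability $1/2$. Keep a non-empty parent set $A_v$ if

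1. $v$ is marked,
2. no node of $A_v$ is marked, and
3. $A_v$ lies on a root path with at most $p$ vertices.

Empty all other parent sets, and call the result $B$.

To decompose $B$, list the root paths with at most $p$ vertices in depth-first order, and delete the marked nodes from them. For each kept set $A_v$, duplicate one of these bags containing $A_v$ and add $v$ to the copy. Put any remaining nodes in singleton bags at the end. Marked nodes have no children in $B$, so this is a path-decomposition of its moralised graph of width at most $p$.

Each non-empty parent set is kept with probability at least

$$2^{-(d+1)}4^{-d}k^{-(d-1)}\ge(128k)^{-(d-1)}.$$

Since $p\le2^w$, we have $k=O(w/\log(2p/d))$. The theorem follows by taking expectations. □

## 5 NETWORKS THAT NEED JOINS

By Lemma 6, Theorem 1 reduces to constructing a process on which strategies of depth $D=p+1$ rarely win. The idea is that the depth of a vertex carries at most $\ln D$ units of information. We arrange many possible meetings between older and younger vertices, and show that linking them at a meeting uses up some of this information. Choosing a random scale in a dyadic hierarchy is familiar from selective prediction (Drucker, 2013).

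**Tournaments.** Let $P$ be a process with $s$ outputs, and put $\mathcal T_0=P$. The process $\mathcal T_t$ runs $\mathcal T_{t-1}$ twice independently, keeping the first output live during the second run. A fair coin then chooses one of the two outputs, and the other is killed. The width of $\mathcal T_r$ exceeds that of $P$ by at most $rs$.

A run of $\mathcal T_r$ contains $2^r$ runs of $P$, which we call *rounds*. Its subruns of $\mathcal T_t$ are called *$t$-blocks*. A *random match* is obtained, independently of the run, by choosing $t\in\{1,\dots,r\}$ uniformly and then a $t$-block uniformly. The two outputs between which this block's coin chooses come from two rounds, the *old* round and the *young* round.

Suppose that $Y_j$ is determined by the history up to the end of round $j$. Then, for each fixed $t$,

$$\mathbb E[Y_{\rm old}+Y_{\rm young}]=2^{1-r}\sum_j\mathbb E\,Y_j.\tag{1}$$

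Indeed, round $j$ takes part in the match exactly when its $t$-block is chosen and its output wins $t-1$ tosses made after the round ends. This event has probability $2^{t-r}2^{1-t}$ and is independent of $Y_j$.

Fix a strategy. A tree $T'$ of the young round lies *below* a tree $T$ of the old round if the root of $T'$ has an ancestor in $T$. Each young tree lies below at most one old tree.

**Lemma 8.** *Fix a strategy of depth $D\ge2$ for $\mathcal T_r$, where $r>\ln D$. Give each tree $T$ of each round a weight $\omega(T)\ge0$ determined by the history up to the end of that round. Let $m$ be the expected total weight in a uniformly chosen round. For an old tree $T$, let $\omega^+(T)$ be the largest weight of a young tree below it, or zero if there is none. Then, for a random match,*

$$\mathbb E\sum_{T\text{ old}}\min\{\omega(T),\omega^+(T)\}\le4m\sqrt{\frac{\ln D}{r}}.$$

*Proof.* By integrating over thresholds, we may assume that all weights are 0 or 1. Call the trees of weight 1 *marked*. We may also assume $m>0$.

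Let $\nu$ be the distribution on triples consisting of a run, a round and a marked tree of that round, where the probability of a triple is proportional to that of its run. Let $h\in\{1,\dots,D\}$ be the depth, in the whole forest, of the root of the marked tree. For $0\le t\le r$, let $Z_t$ consist of

1. the position of the $t$-block containing the round,
2. the history before that block begins, and
3. the last ancestor $e_t$ of the root that was born before that block began.

If there is no such ancestor, $e_t$ is a dummy vertex of depth zero. Since $Z_{t-1}$ determines $Z_t$, the chain rule under $\nu$ gives

$$\sum_{t=1}^r I_t\le\ln D,\qquad\text{where } I_t=I(h;Z_{t-1}\mid Z_t).\tag{2}$$

Fix $t$. Put $\eta=\sqrt{\ln D/r}$ and $F_z(y)=\nu(h\le y\mid Z_t=z)$. Call a marked tree *low* if $F_{Z_t}(h)\le\eta$. Call it *informed* if $F_{Z_t}(\operatorname{depth}e_{t-1})>\eta$. Both properties are determined by the end of its round.

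Since $F_z$ is a distribution function, $\nu(\text{low})\le\eta$. Whether a tree is informed depends only on $Z_{t-1}$. For an informed tree, the event $h>\operatorname{depth}e_{t-1}$ is certain given $Z_{t-1}$, while the same range of values has probability less than $1-\eta$ given $Z_t$. The relative entropy between the two conditional laws of $h$ is then at least $-\ln(1-\eta)\ge\eta$. Hence $\nu(\text{informed})\le I_t/\eta$.

Suppose that a marked young tree $T'$ lies below a marked old tree $T$. The root of $T$ is an ancestor of the root of $T'$, and both are born in the same $t$-block. Thus the two trees have the same value of $Z_t$. Moreover, $e_{t-1}(T')$ is the root of $T$ or one of its descendants, so its depth is at least $h(T)$. It follows that $T$ is low or $T'$ is informed.

Distinct old trees have distinct young trees below them. The sum in the lemma is therefore at most the number of low old trees plus the number of informed young trees. By (1), its expectation for this $t$ is at most $2m(\eta+I_t/\eta)$. Averaging over $t$ and using (2) gives $4m\eta$. □

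**Halving.** We now nest tournaments so that long chains die out. Fix integers $q\ge16$ and $s\ge1$ with $2s\le2^q$, and put

$$r=\lceil2^{42}\ln D\rceil.$$

We make no attempt to optimise constants. The process $P_0$ consists of $s$ births. Given $P_i$, define $P_{i+1}$ as follows.

1. Choose a random match in the tournament $\mathcal T_r$ built from $P_i$. Run the tournament until just before the coin of that match is tossed.
2. Kill all live vertices except the old and young outputs.
3. For each $j=1,\dots,s$, toss an independent fair coin to keep either the $j$th old or the $j$th young output vertex, and kill the other.

The choice of match is not an event of the run, so the strategy does not see it in advance. Each $P_i$ has $s$ outputs and width at most $s(1+ir)$.

**Lemma 9.** *For any strategy of depth $D$ for $P_{q^2}$, the size $\ell$ of the largest chain within the output satisfies $\mathbb E\,\ell^q\le(9q^3)^q$.*

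*Proof.* For a tree $T$ of a run, let $\ell(T)$ be the largest number of that run's output vertices on a root path of $T$. Let $\Psi_i$ be the maximum of $\mathbb E\sum_T\ell(T)^q$ over strategies of depth $D$ for $P_i$. Then $\Psi_0\le s^q$. We claim that

$$\Psi_{i+1}\le\tfrac12\Psi_i+s(4q^3)^q.\tag{3}$$

A strategy for $P_{i+1}$ defines one for the whole tournament, since the chosen match may be the final one. Give each tree $T$ of a round the weight $\ell(T)^q$, measured with respect to that round's output. Conditioning on the history before each round shows that $m\le\Psi_i$ in Lemma 8.

For a tree $U$ of the entire run of $P_{i+1}$, let $\lambda(U)$ be the largest number of old and young output vertices on one of its root paths, before step 3. A maximising path meets at most one old tree and at most one young tree. Let $a$ and $b$ be their $\ell$-values, taking zero for a missing tree. Then $\lambda(U)\le a+b$. If both trees exist, the young one lies below the old one. Distinct trees $U$ use distinct old and young trees.

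For all $a,b\ge0$,

$$\left(\frac{a+b}{2}\right)^q\le e^{-4}\max(a,b)^q+4^8\min(a,b)^q.$$

The first term suffices if $\min(a,b)\le(1-8/q)\max(a,b)$. Otherwise the second suffices, because $(1-8/q)^{-q}\le4^8$ for $q\ge16$. Summing over $U$ and applying (1) and Lemma 8, we obtain

$$\mathbb E\sum_U\left(\frac{\lambda(U)}2\right)^q\le\left(2e^{-4}+4^9\sqrt{\frac{\ln D}{r}}\right)\Psi_i\le\left(2e^{-4}+\frac18\right)\Psi_i.\tag{4}$$

Now condition on everything before step 3, and fix $U$ with $\lambda=\lambda(U)\ge4q^3$. Root paths of $U$ cut out at most $2s$ non-empty sets of old and young output vertices, since each such set is determined by its deepest member. In each set, the number of survivors is a sum of at most $\lambda$ independent $\{0,1\}$-valued variables and has mean at most $\lambda/2$. For $Y=\max(\ell(U)-\lambda/2,0)$, Hoeffding's inequality gives $\Pr[Y>y]\le2s\,e^{-2y^2/\lambda}$. Integrating,

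$$\mathbb E\,Y^q\le2s\,(\lambda/2)^{q/2}\,\Gamma(q/2+1)\le(\lambda q)^{q/2},$$

where we used $2s\le2^q$ and $\Gamma(q/2+1)\le(q/2)^{q/2}$. Since $\sqrt{\lambda q}\le\lambda/(2q)$, Minkowski's inequality yields

$$\mathbb E\,\ell(U)^q\le(1+1/q)^q(\lambda/2)^q\le e(\lambda/2)^q.$$

The trees with $\lambda(U)<4q^3$ contribute at most $s(4q^3)^q$, as at most $s$ trees meet the output. Together with (4) and $e(2e^{-4}+1/8)<1/2$, this proves (3).

Iterating (3) gives

$$\Psi_{q^2}\le2^{-q^2}s^q+2s(4q^3)^q\le1+(8q^3)^q\le(9q^3)^q.\qquad\square$$

**Choosing the parents.** We return to the parameters of Theorem 1. Put $D=p+1$, keep $r$ as above, and set

$$q=\max\{16,\lceil\log x\rceil\},\qquad\kappa=72q^5r.$$

**Lemma 10.** *For integers $1\le k\le w'\le w$ with $k\le q+1$, there is a process of width at most $w'$ with $k$ outputs on which every strategy of depth $D$ wins with probability at most $(\kappa/w')^{k-1}$.*

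*Proof.* If $w'\le\kappa$, a sequence of $k$ births will do. Otherwise, put $s=\lfloor w'/(2q^2r)\rfloor$. Then

$$s\ge\frac{w'}{4q^2r}\ge18q^3\ge k\qquad\text{and}\qquad2s\le\frac wr\le x\le2^q.$$

Run $P_{q^2}$, whose width is at most $2q^2rs\le w'$. Keep a uniformly random $k$-subset of its output and kill the rest.

Counting chains by their deepest vertex shows that at most $s\binom{\ell-1}{k-1}$ of the $k$-subsets are chains. By Lemma 9 and $k-1\le q$, the probability of winning is at most

$$\mathbb E\,\frac{s\binom{\ell-1}{k-1}}{\binom sk}\le k\,\mathbb E\left(\frac\ell s\right)^{k-1}\le\left(\frac{18q^3}{s}\right)^{k-1}\le\left(\frac\kappa{w'}\right)^{k-1}.\qquad\square$$

*Proof of Theorem 1.* Write $d=k_1+\dots+k_b$, where $b=\lceil d/(q+1)\rceil$ and $1\le k_j\le q+1$. Put $w_j=w-(k_1+\dots+k_{j-1})$, so that $w_j\ge k_j$. Run the processes of Lemma 10 with parameters $(k_j,w_j)$ independently and in succession, keeping all their outputs live. The combined process has width at most $w$ and $d$ outputs.

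To win, a strategy must win every stage. Conditioning on the earlier stages shows that its probability of doing so is at most $\prod_j(\kappa/w_j)^{k_j-1}$. Now

$$\prod_j w_j^{k_j-1}\ge\frac{w(w-1)\cdots(w-d+1)}{w^b}\ge e^{-d}w^{d-b}.$$

With $y=w/\kappa$, the probability is therefore at most $e^dy^{-(d-b)}$. Since $y\le2^q$ and $(b-1)(q+1)\le d-1$, we have $y^{b-1}\le2^{d-1}$. Hence every strategy of depth $p+1$ wins with probability at most

$$\varepsilon=\left(\frac{2e^2}{y}\right)^{d-1}.\tag{5}$$

Finally, $r=O(\log p)$ and $q=O(\log2x)$, so $y=\Omega(x/\log^5(2x))$. Lemma 6 completes the proof. □

*Proof of Corollary 3.* For the first claim, apply Lemma 7 with $d=2$ to a $w$-ordered supergraph, and keep the edges that lie on root paths with at most $p$ vertices. For the second, apply Lemma 5 to the process behind (5) with $d=2$. Give each edge the total weight of the runs whose output it is. □

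**Remark 11.** The loss requires hubs. Ding and Oporowski (1995) show that a graph of tree-width at most $w$ and maximum degree $\Delta$ has a partition into parts of size $O(w\Delta)$, indexed by the nodes of a tree, such that each edge lies within a part or joins adjacent parts. Apply this to the moralised graph. Root the tree, cut it after every $a$th level with a random offset, and empty the parent set of each family that is cut. A family is cut with probability at most $1/a$, so path-width $O(aw\Delta)$ retains a fraction $1-1/a$ of the score. Hubs do occur in learned networks: in the Housing experiment of Korhonen and Parviainen (2013), one variable has more neighbours at tree-width 2 than in the unrestricted optimum.

**Remark 12.** Theorem 1 is a worst-case statement about the relative gain. Its networks have weak dependencies and very many nodes. Some growth in size is unavoidable, because an $n$-vertex graph of tree-width $w$ has path-width $O(w\log n)$ (Korach and Solel, 1993). Any loss at all therefore requires $n\ge2^{\Omega(p/w)}$. We have not determined the smallest $n$ at which the loss in Theorem 1 occurs.
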